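\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\ind}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\mean}{\mathrm{mean}}
\newcommand{\full}{\mathrm{full}}

\title{Sharp Limits on Quantile-Specific\\ Efficiency Gains from Surrogates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Missing primary outcomes add variance to a treatment-effect estimator, and surrogates remove part of it. Wang (2026) computed this gain for transported quantiles. We determine how far it can differ from the gain for the mean. Consider one treatment arm, with an outcome that has finite variance and is missing at random. Suppose that covariates and surrogates together remove a share of the added variance between $r_{\min}$ and $r_{\max}$ at every quantile level in $(0,1)$. We prove that their share for the mean lies between $(2r_{\min}-1)_+$ and $\Phi(r_{\max})$, where $\Phi(r)=\inf_{\kappa>0}\{\kappa r+2\kappa/(e^{2\kappa}-1)\}$. Both bounds are optimal at every value. When validation depends only on treatment and covariates, we also isolate the contribution of the surrogate. Given the variance explained by the covariates, we find the optimal upper bound for its incremental share, and two-sided bounds with optimal constant $4/\sqrt3$ for its partial share. If the explained variance is unrestricted, a surrogate can improve the average treatment effect by an arbitrarily large factor while improving every quantile treatment effect arbitrarily little, and conversely. The function $\Phi$ also gives the sharp Cheeger inequality for two-block Gibbs samplers.
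\end{abstract}

\section{Introduction}

The case for collecting a short-run surrogate is often made with a single number, the variance it explains in the long-run outcome. That number governs the precision gained for an average effect. An analyst who studies the median or the lower tail needs to know what it promises there. An analyst who sees no gain for the mean needs to know whether the surrogate can be discarded.

We study these questions in the model of \citet{Wang}. A source study ($R=1$) records covariates $X$, treatment $A$ and a surrogate $S$, and records the outcome $Y$ when $M=1$. A target sample ($R=0$) records only $X$. The estimands for arm $a$ are
\[
E(Y^a\mid R=0),\qquad \psi_a(y)=P(Y^a\le y\mid R=0),\qquad q_a(\tau)=\inf\{y:\psi_a(y)\ge\tau\}.
\]
Theorem 4.6 and Corollary 4.7 of that paper give the variance saved by the surrogate at each quantile. They extend the calculation of \citet{KM} for means, but leave open how the two savings are related.

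We make four contributions. First, we find the optimal inequalities between the mean gain and the quantile gains from $(X,S)$ together. If the variance added by missingness falls by a factor $K$ for the mean, it falls by a factor of at least $\sqrt{3K}/2$ at some quantile, and this is asymptotically exact as $K\to\infty$. In the other direction, removing a fixed share above one half at every quantile forces a gain for the mean, while no share below one half does. Second, when validation does not depend on $S$, we give inequalities with optimal constants for the gain from $S$ beyond $X$. They involve the $R^2$ of the covariates. Third, we show that this dependence is unavoidable, even for normal outcomes. Fourth, we obtain the optimal lower bound on the spectral gap of a two-block Gibbs sampler in terms of its conductance.

The central object is an explicit family of surrogates, constructed in Lemma \ref{lem:pair}. Each has exactly the same share at every quantile, and the family approaches the largest possible share for the mean. The variances involved are efficiency bounds, so in these examples no regular estimator can improve the quantile gains.

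Section \ref{sec:lit} describes earlier work, and Section \ref{sec:setup} defines the shares. Section \ref{sec:theory} states the results, Section \ref{sec:num} tabulates the main bound, and Section \ref{sec:disc} lists the limitations. All proofs are in the Appendix.

\section{Related Literature}\label{sec:lit}

\paragraph{Surrogates and missing outcomes.}
The variance formulas used here belong to the missing-data theory of \citet{RRZ}. \citet{KM} develop them for average effects with surrogates. \citet{Wang} and \citet{Hirata} treat distributional effects. Related variance reductions appear in multifidelity estimation of distribution functions \citep{Han} and in prediction-powered inference \citep{ZZH}. These papers find the gain for a given estimand under a given law. Our question is which gains for different estimands can occur under the same law.

\paragraph{Events versus square-integrable variables.}
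The closest mathematical result is due to \citet{Peyre}, who sharpened inequalities of the type proved by \citet{BB}. It states that if the correlation between indicators of events in two $\sigma$-fields never exceeds $r$, then their maximal correlation is at most $r\{1+\log(1/r)\}$. Applied to two conditionally independent copies of $Y$, this bounds the total share for the mean by $r\{1+\log(1/r)\}$ when every event has share at most $r$.

Peyre's bound is optimal for general pairs, but not for conditionally independent copies. Our bound is asymptotically half as large as $r\to0$. As $r\to1$, its distance from one is asymptotic to $3(1-r)^2/4$ rather than $(1-r)^2/2$. Our extremal law differs from Peyre's, but his example suggested the use of the odds scale and of functions that are barely square-integrable.

\paragraph{Conductance and dependence measures.}
\citet{LS} bound the spectral gap of a reversible chain from below by $k^2/8$, where $k$ is its conductance. The elementary half of Theorem \ref{thm:total} uses the level-set argument familiar from such proofs. The coefficient of \citet{DSS} and \citet{Chatterjee} is one weighted average of threshold shares. A different average appears here, with respect to the zero-bias law of \citet{GR}. We also use the classical representation of a centered law as a mixture of centered two-point laws, known from Skorokhod embedding. To our knowledge, the function $\Phi$ and the optimality results below are new.

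\section{Notation, Observed Data, and Efficiency Shares}\label{sec:setup}

The observation is $O=(R,X,R(A,S,M,MY))$. Fix an arm $a$ and drop it from the notation. Put $W=(X,S)$, $\pi_j=P(R=j)$, and
\[
e(X)=P(A=a\mid R=1,X),\qquad \rho(W)=P(M=1\mid R=1,A=a,W).
\]
Let $\omega$ be the target-to-source density ratio of $X$, and let $Q$ be the law of $(X,S^a,Y^a)$ given $R=0$. Write $Z_y=\ind(Y\le y)$ and
\[
w(W)=\frac{\omega(X)\{1-\rho(W)\}}{\pi_1e(X)\rho(W)},\qquad dQ_w=\frac{w\,dQ}{E_Qw}.
\]
The symbols $\Pb,\E,\V,\Cov$ refer to $Q_w$. We write $F$ for the distribution function of $Y$ under $Q_w$, and $\bar F=1-F$. When $w$ is constant, $F=\psi_a$.

\begin{assumption}[Sampling model]\label{ass:model}
Assumptions 4.1--4.4 of \citet{Wang} hold. That is, source outcomes are consistent, $(S^a,Y^a)\perp A\mid X,R=1$, and $Y\perp M\mid R=1,A,W$. The law of $(S^a,Y^a)$ given $X$ is the same in both populations. The ratio $\omega$ is bounded, and $\pi_0,\pi_1,e,\rho$ are bounded away from zero. In addition, $E_QY^2<\infty$, $E_Qw>0$ and $\V Y>0$.
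\end{assumption}

\begin{assumption}[Validation does not use the surrogate]\label{ass:rho}
The probability $\rho(W)$ depends only on $X$, and
\[
\delta:=\E\V(Y\mid X)/\V Y>0 .
\]
\end{assumption}

The condition on $\rho$ is Wang's Assumption 4.12. We need it only for comparisons with the no-surrogate benchmark. The number $1-\delta$ is the nonparametric $R^2$ of the covariates.

\begin{definition}[Four variances]\label{def:var}
Let $Z$ be $Y$ or $Z_y$. Put $g=E_Q(Z\mid X)$, $m=E_Q(Z\mid W)$ and $B=R\ind(A=a)\omega/(\pi_1e)$. For a function $\bar m$ of $W$, let
\[
\phi(\bar m)=\frac{1-R}{\pi_0}(g-E_QZ)+B(\bar m-g)+\frac{BM}{\rho}(Z-\bar m).
\]
Let $V(Z)$ and $V_0(Z)$ be the variances of $\phi(m)$ and $\phi(g)$ under $P$. Let $V_{\rm c}(Z)$ be the smallest variance over constant $\bar m$, and let $V_{\full}(Z)$ be the variance when $M=\rho=1$.
\end{definition}

\citet[Theorem 4.1 and Corollary 4.1]{Wang} shows that $V$ is the semiparametric efficiency bound. Under Assumption \ref{ass:rho}, $V_0$ is the no-surrogate benchmark of that paper, and $V_0-V$ is the gain in its Theorem 4.6. The difference $V_{\rm c}-V_{\full}$ is the variance added by missingness when no regression is used to fill in outcomes.

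\begin{definition}[Total, incremental and partial shares]\label{def:share}
Where the denominators are positive, set
\[
r(Z)=\frac{V_{\rm c}-V}{V_{\rm c}-V_{\full}},\qquad
\gamma(Z)=\frac{V_0-V}{V_{\rm c}-V_{\full}},\qquad
s(Z)=\frac{V_0-V}{V_0-V_{\full}} .
\]
Write $r_{\mean}=r(Y)$, $r_{\min}=\inf_yr(Z_y)$ and $r_{\max}=\sup_yr(Z_y)$, and similarly for $\gamma$ and $s$. Call a law \emph{regular} if, under $Q$, the outcome lies in an open interval and has a positive continuous density there.
\end{definition}

For a regular law, each variance for $q_a(\tau)$ is the variance for $Z_{q_a(\tau)}$ divided by the squared density at $q_a(\tau)$ \citep[Corollary 4.2]{Wang}. The density cancels from the shares. Threshold shares are therefore exactly quantile shares, with $\tau$ ranging over $(0,1)$.

\section{Theory: Comparison Inequalities and Extremal Surrogates}\label{sec:theory}

We first express the shares as correlation ratios. We then treat the total share, separate the surrogate from the covariates, and pass to Markov chains.

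\subsection{The Shares and the Comparison Function}

\begin{proposition}[Shares as correlation ratios]\label{prop:share}
Under Assumption \ref{ass:model},
\[
r(Z)=\V\{\E(Z\mid W)\}/\V Z .
\]
Put $\Gamma(Z)=\E\V\{\E(Z\mid W)\mid X\}$ and $N(Z)=\E\V(Z\mid X)$. If Assumption \ref{ass:rho} also holds, then
\[
\gamma(Z)=\Gamma(Z)/\V Z,\qquad s(Z)=\Gamma(Z)/N(Z).
\]
\end{proposition}

The transport and validation weights are thus absorbed into $Q_w$. The three shares coincide when Assumption \ref{ass:rho} holds and $Y\perp X$. Every law of $(X,S,Y)$ arises as $Q_w$ in a randomized study with $\omega=1$ and constant $\rho<1$. Our examples can therefore be specified through that law alone.

\begin{definition}[Comparison function]
For $\kappa>0$ and $r\ge0$, let
\[
c_\kappa=\frac{2\kappa}{e^{2\kappa}-1},\qquad
r_\kappa=1-\coth\kappa+\frac{\kappa}{\sinh^2\kappa},\qquad
\Phi(r)=\inf_{\kappa>0}(\kappa r+c_\kappa).
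\]
\end{definition}

\begin{lemma}[Shape of $\Phi$]\label{lem:Phi}
The function $\Phi$ is continuous and nondecreasing, with $\Phi(0)=0$ and $\Phi=1$ on $[1,\infty)$. The map $\kappa\mapsto r_\kappa$ decreases from $1$ to $0$, and
\[
\Phi(r_\kappa)=(\kappa/\sinh\kappa)^2 .
\]
Moreover, $\Phi(r)\sim\frac12r\log(1/r)$ as $r\downarrow0$. On $[0,1]$ we have $1-\Phi(r)\ge\frac34(1-r)^2$, and the ratio of the two sides tends to one as $r\uparrow1$.
\end{lemma}

\subsection{Total Efficiency Gains}

The zero-bias density of $Y$ is $\Cov\{Y,\ind(Y>y)\}/\V Y$. Define the average threshold share
\[
\bar r=\int r(Z_y)\,\frac{\Cov\{Y,\ind(Y>y)\}}{\V Y}\,dy .
\]
If $w$ is constant and $Y$ is normal, this is the plain average of the quantile shares over $\tau\in(0,1)$.

\begin{theorem}[Mean gain versus quantile gains]\label{thm:total}
Under Assumption \ref{ass:model},
\[
(2r_{\min}-1)_+\;\le\;r_{\mean}\;\le\;\Phi(\bar r)\;\le\;\Phi(r_{\max}).
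\]
\end{theorem}

The theorem allows surrogate-dependent validation and requires no density. With Lemma \ref{lem:Phi}, it gives $1-\bar r\le\{4(1-r_{\mean})/3\}^{1/2}$. This is the square-root guarantee stated in the introduction. It holds for an average of quantiles, and hence for at least one of them.

\begin{theorem}[Both bounds are optimal]\label{thm:opt}
Fix $r\in(0,1)$. The following examples exist, with $X$ constant and Assumptions \ref{ass:model} and \ref{ass:rho} satisfied.
\begin{enumerate}
\item[(i)] Regular laws whose share equals $r$ at every quantile and for which $r_{\mean}$ is arbitrarily close to $\Phi(r)$.
\item[(ii)] For each $p\in[0,1]$ with $p>2r-1$, a regular law with $r_{\min}\ge r$ and $r_{\mean}\le p$.
\end{enumerate}
\end{theorem}

By part (i), the share for the mean can exceed the share at the best quantile by an unbounded factor. That factor is at most $\{\frac12+o(1)\}\log(1/r_{\max})$ as $r_{\max}\to0$. By part (ii) with $p=0$, a surrogate can be exactly useless for the mean and still remove 49\% of the added variance at every quantile. By Theorem \ref{thm:total}, it cannot remove 51\%.

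\subsection{Surrogate Gains Beyond Baseline Covariates}

With prognostic covariates, Wang's gain $V_0-V$ is a difference of two explained variances, so Theorem \ref{thm:total} does not apply to it. The same function $\Phi$ still gives the answer, at a different argument.

\begin{theorem}[Optimal bound for the incremental share]\label{thm:inc}
Under Assumptions \ref{ass:model} and \ref{ass:rho},
\[
\gamma_{\mean}\le\delta\,\Phi(2\gamma_{\max}/\delta).
\]
For every $\delta\in(0,1]$ and $\gamma\in(0,1)$, the supremum of $\gamma_{\mean}$ over regular laws with this value of $\delta$ and with $\gamma_{\max}\le\gamma$ equals $\delta\,\Phi(2\gamma/\delta)$.
\end{theorem}

The factor two is needed even when $\delta=1$, where the covariates do not predict the mean at all. In the extremal laws, the covariates carry information about the size of the outcome and the surrogate supplies its sign.

\begin{theorem}[Two-sided bounds for the partial share]\label{thm:partial}
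Under Assumptions \ref{ass:model} and \ref{ass:rho},
\[
1-\frac4{\sqrt3}\,\frac{1-s_{\min}}{\sqrt\delta}\;\le\;s_{\mean}\;\le\;
\Phi\Big(\frac4{\sqrt3}\,\frac{s_{\max}}{\sqrt\delta}\Big).
\]
In neither inequality can $4/\sqrt3$ be replaced by a smaller absolute constant, even for regular laws.
\end{theorem}

These bounds weaken as the covariates become more predictive. The next result shows that no comparison survives in the limit. It concerns the ratio $V_0/V$ for treatment contrasts, which is the quantity examined in Wang's second simulation experiment.

\begin{proposition}[Separation with normal outcomes]\label{prop:normal}
For every $K>1$ there are two randomized studies with $\omega=1$, constant validation probability and standard normal potential outcomes, such that:
\begin{enumerate}
\item[(i)] in the first, $V_0/V>K$ for the average treatment effect, while $V_0/V<1+1/K$ for every quantile treatment effect;
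\item[(ii)] in the second, $V_0/V>K$ for every quantile treatment effect, while $V_0/V<1+1/K$ for the average treatment effect.
\end{enumerate}
\end{proposition}

\subsection{A Sharp Cheeger Inequality}

Let $(\Theta,W)$ be a pair of random elements of standard Borel spaces, with $\Theta$ not constant. Let $\Theta'$ be a copy of $\Theta$ that is conditionally independent of it given $W$. Then $\Theta\to\Theta'$ is one step of the two-block Gibbs sampler. Its spectral gap and conductance are
\[
\mathrm{gap}=\inf_f\frac{\E\{f(\Theta)-f(\Theta')\}^2}{2\V f(\Theta)},\qquad
k=\inf_C\frac{\Pb(\Theta\in C,\Theta'\notin C)}{\Pb(\Theta\in C)\Pb(\Theta\notin C)}.
\]

\begin{theorem}[Optimal gap for a given conductance]\label{thm:gibbs}
Every such chain satisfies
\[
\mathrm{gap}\ge1-\Phi(1-k)\ge\tfrac34k^2 .
\]
For every $k_0\in(0,1)$, the infimum of the gap over such chains with $k\ge k_0$ equals $1-\Phi(1-k_0)$.
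\end{theorem}

The optimality statement requires control of all measurable sets. It shows that the upper bound of Theorem \ref{thm:total} would not improve if the share of every event, and not only of every threshold, were at most $r_{\max}$.

\section{Numerical Illustration}\label{sec:num}

Table \ref{tab} inverts the upper bound of Theorem \ref{thm:total}. For reference it includes the share at the median when $(W,Y)$ is bivariate normal, which is $(2/\pi)\arcsin r_{\mean}$. Auxiliary variables that explain half of the outcome variance must have a share of about 23\% or more at some quantile, and they need not have more at any quantile.

\begin{table}[h]
\centering
\caption{Share guaranteed at the best quantile by a given total share for the mean}\label{tab}
\begin{tabular}{lcccccc}
\toprule
$r_{\mean}$ & 0.10 & 0.25 & 0.50 & 0.75 & 0.90 & 0.99\\
\midrule
Peyre's bound (for the best event) & 0.020 & 0.068 & 0.187 & 0.382 & 0.588 & 0.862\\
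Optimal bound $\Phi^{-1}(r_{\mean})$ & 0.028 & 0.089 & 0.229 & 0.438 & 0.639 & 0.885\\
Bivariate normal, at the median & 0.064 & 0.161 & 0.333 & 0.540 & 0.713 & 0.910\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion and Scope}\label{sec:disc}

The results concern asymptotic variances and do not address the nuisance rates needed to attain them. The inequalities are stated within an arm. A share for the average treatment effect is a weighted average of the two armwise shares, so bounds that hold in both arms carry over. The suprema and infima range over all quantile levels, including the tails.

The examples that approach $\Phi$ have outcomes whose variance is barely finite. For a specified light-tailed outcome law, better bounds can hold. For instance, Minkowski's inequality gives
\[
r_{\mean}\le r_{\max}\Big\{\int(F\bar F)^{1/2}\,dy\Big\}^2\Big/\V Y .
\]
We have not found the optimal bound for each fixed outcome law, or the optimal lower bound for the incremental share. For the partial share we determine the optimal absolute constant, but not the exact boundary at each fixed $\delta$.

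\appendix

\section{Proofs for the Shares and the Comparison Function}

\begin{proof}[Proof of Proposition \ref{prop:share}]
Let $\phi_{\full}$ be the function in Definition \ref{def:var} with $M=\rho=1$. Then
\[
\phi(\bar m)=\phi_{\full}+B(M/\rho-1)(Z-\bar m).
\]
The last term has mean zero given $(R,X,A,S,Y)$, and its second moment is $E_Q\{w(Z-\bar m)^2\}$. Hence $\phi(\bar m)$ has variance $V_{\full}+(E_Qw)\,\E(Z-\bar m)^2$. Tilting by $w$ preserves the law of $Y$ given $W$. Under Assumption \ref{ass:rho} it also preserves the law of $(S,Y)$ given $X$. Therefore $V-V_{\full}$, $V_0-V_{\full}$ and $V_{\rm c}-V_{\full}$ equal $E_Qw$ times $\E\V(Z\mid W)$, $N(Z)$ and $\V Z$, respectively. The law of total variance gives the claims.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:Phi}]
We have $c_\kappa=\kappa\coth\kappa-\kappa$. Its derivative is $-r_\kappa$, and its second derivative is $2(\kappa\coth\kappa-1)/\sinh^2\kappa>0$. So $r_\kappa$ is decreasing, and the infimum defining $\Phi(r_\kappa)$ is attained at $\kappa$, with value $\kappa^2/\sinh^2\kappa$.

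As $\kappa\to0$, we have $1-r_\kappa\sim2\kappa/3$ and $1-\Phi(r_\kappa)\sim\kappa^2/3$. As $\kappa\to\infty$, we have $r_\kappa\sim4\kappa e^{-2\kappa}$ and $\Phi(r_\kappa)\sim4\kappa^2e^{-2\kappa}$. This gives the limits and both asymptotic formulas.

Finally, $1\le\kappa\coth\kappa\le1+\kappa^2/3$. These bounds give $\Phi=1$ on $[1,\infty)$. With $\kappa=3(1-r)/2$ they also give the quadratic inequality.
\end{proof}

\section{Proofs for the Comparison Inequalities}

The constant $c_\kappa$ enters through the identity
\begin{equation}\label{eq:id}
\int_0^1\frac{dv}{c_\kappa+2\kappa v}=\frac1{2\kappa}\log\Big(1+\frac{2\kappa}{c_\kappa}\Big)=1 .
\end{equation}
Call a weight $\zeta\ge0$ \emph{admissible} on an interval if $\int_C\zeta\ge|C|^2$ for every measurable subset $C$, where $|C|$ is Lebesgue measure. The weight $2y$ is admissible on $[0,\infty)$. For $p\in(0,1)$ and real $c$, the weight
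\[
\zeta_{p,c}(y)=\frac{2(y-c)_+}{1-p}+\frac{2(c-y)_+}{p}
\]
is admissible on $\mathbb R$. Indeed, if $C$ has measure $L_+$ to the right of $c$ and $L_-$ to the left, then $\int_C\zeta_{p,c}\ge L_+^2/(1-p)+L_-^2/p\ge(L_++L_-)^2$. In particular, $4|y-c|$ is admissible.

In this section we center $Y$ so that $\E Y=0$. Then
\begin{equation}\label{eq:half}
\int|y|F\bar F\,dy\le\int_0^\infty y\bar F\,dy+\int_{-\infty}^0|y|F\,dy=\tfrac12\V Y .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:total}]
\emph{Lower bound.} Let $Y'$ be a conditionally independent copy of $Y$ given $W$. Admissibility bounds $(Y-Y')^2$ by the integral of $4|y|$ between $Y$ and $Y'$. Also $\Pb(Y\wedge Y'\le y<Y\vee Y')=2\E\V(Z_y\mid W)$. Hence
\begin{equation}\label{eq:low}
\E\V(Y\mid W)=\tfrac12\E(Y-Y')^2\le4\int|y|\,\E\V(Z_y\mid W)\,dy .
\end{equation}
Since $\E\V(Z_y\mid W)\le(1-r_{\min})F\bar F$, inequality \eqref{eq:half} gives $1-r_{\mean}\le2(1-r_{\min})$.

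\emph{Upper bound.} Let $\mu=\E(Y\mid W)$ have distribution function $G$, and put $\bar G=1-G$. Define $I_F(y)=\int_{-\infty}^yF$ and $I_G(t)=\int_{-\infty}^tG$. Hoeffding's covariance identity gives
\begin{equation}\label{eq:hoef}
\V Y=2\int I_F\bar F,\qquad \V\mu=2\int I_G\bar G,\qquad
\V\mu=\Cov(Y,\mu)=\int\Cov(1-Z_y,\mu)\,dy .
\end{equation}
Fix $\kappa>0$ and a point $y$ with $I_F(y)>0$ and $F(y)<1$. At all other points, with at most one exception, the last integrand vanishes. The function $I_G$ is continuous and increases from $0$ to $\infty$. We may therefore choose $t_1<t_2$ with
\[
I_G(t_1)=c_\kappa I_F(y),\qquad I_G(t_2)=(c_\kappa+2\kappa)I_F(y).
\]
Let $H=\min\{\max(\mu,t_1),t_2\}$, so that $\mu=H+(\mu-t_2)_+-(t_1-\mu)_+$. The centered version of $1-Z_y$ lies in $[-\bar F(y),F(y)]$. Thus
\[
\Cov(1-Z_y,\mu-H)\le F(y)\int_{t_2}^\infty\bar G+\bar F(y)\,c_\kappa I_F(y).
\]
Since $H$ is a function of $W$, the Cauchy--Schwarz and arithmetic-geometric mean inequalities give
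\[
\Cov(1-Z_y,H)\le\{r(Z_y)F(y)\bar F(y)\,\V H\}^{1/2}
\le\kappa\,r(Z_y)I_F(y)\bar F(y)+\frac{F(y)\,\V H}{4\kappa I_F(y)} .
\]
By Hoeffding's identity, $\V H=2\int_{t_1}^{t_2}\{I_G(t)-I_G(t_1)\}\bar G(t)\,dt$. Write $[z]_0^1$ for $z$ truncated to $[0,1]$. Adding the two bounds,
\begin{equation}\label{eq:point}
\Cov(1-Z_y,\mu)\le\{c_\kappa+\kappa r(Z_y)\}I_F(y)\bar F(y)
+F(y)\int\bar G(t)\Big[\frac{I_G(t)-c_\kappa I_F(y)}{2\kappa I_F(y)}\Big]_0^1dt .
\end{equation}

Integrate the last term over $\{I_F>0\}$ and substitute $z=I_F(y)$, so that $dz=F(y)\,dy$. For any $b\ge0$, the layer-cake formula and \eqref{eq:id} give
\[
\int_0^\infty\Big[\frac{b-c_\kappa z}{2\kappa z}\Big]_0^1dz=\int_0^1\frac{b\,dv}{c_\kappa+2\kappa v}=b .
\]
The last term of \eqref{eq:point} therefore integrates to $\int I_G\bar G=\frac12\V\mu$. By \eqref{eq:hoef},
\[
\V\mu\le2\int\{c_\kappa+\kappa r(Z_y)\}I_F(y)\bar F(y)\,dy .
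\]
Applying this to $-Y$ gives the same inequality with $I_F(y)\bar F(y)$ replaced by $F(y)\int_y^\infty\bar F$. The sum of these two weights is $\Cov\{Y,\ind(Y>y)\}$, which integrates to $\V Y$. Averaging the two inequalities yields $r_{\mean}\le c_\kappa+\kappa\bar r$. Minimize over $\kappa$, and use $\bar r\le r_{\max}$.
\end{proof}

\begin{lemma}[Level-set inequality]\label{lem:level}
Let $D$ be a measurable function from an interval to $[0,1]$, and let $\zeta_1,\zeta_2$ be admissible on that interval. Then
\[
\Big(\int D\Big)^2\le\kappa\int\zeta_1D^2+c_\kappa\int\zeta_2D .
\]
\end{lemma}

\begin{proof}
Let $L(v)=|\{D>v\}|$. By Cauchy--Schwarz and \eqref{eq:id},
\[
\Big(\int D\Big)^2=\Big(\int_0^1L\Big)^2\le\int_0^1(2\kappa v+c_\kappa)L(v)^2\,dv .
\]
Bound $L(v)^2$ by $\int_{\{D>v\}}\zeta_1$ in the first term and by $\int_{\{D>v\}}\zeta_2$ in the second. Then integrate in $v$.
\end{proof}

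\begin{lemma}[An inequality with a free center]\label{lem:free}
For any pair $(S,Y)$ with $\E Y^2<\infty$, any real $c$ and any $\kappa>0$,
\[
\V\{\E(Y\mid S)\}\le4\kappa\int|y-c|\,\V\{\E(Z_y\mid S)\}\,dy+c_\kappa\V Y .
\]
\end{lemma}

\begin{proof}
Shift $Y$ and $c$ so that $\E Y=0$. For a value $i$ of $S$, let $\mu_i$, $m_i(y)$ and $\nu_i$ be the conditional mean, distribution function and second moment of $Y$. We may assume $b=\E(\mu_S)_+=\E(\mu_S)_->0$. On pairs $(i,j)$ with $\mu_i>0>\mu_j$, define
\[
\Lambda(di,dj)=\frac{\mu_i-\mu_j}{b}\,\Pb_S(di)\Pb_S(dj),\qquad
p=\frac{-\mu_j}{\mu_i-\mu_j},\qquad \bar p=1-p .
\]
For every $f\ge0$,
\begin{equation}\label{eq:mix}
\int(pf_i+\bar pf_j)\,d\Lambda=\E\{f_S\ind(\mu_S\ne0)\}.
\end{equation}

Fix a pair and put $D=(m_j-m_i)_+$. Then $\mu_i-\mu_j\le\int D$. Since $D\le1-m_i$ and $D\le m_j$,
\[
p\bar p\int\zeta_{p,0}D\le p\int_0^\infty2y(1-m_i)\,dy+\bar p\int_{-\infty}^02|y|m_j\,dy\le p\nu_i+\bar p\nu_j .
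\]
We also have $p\mu_i^2+\bar p\mu_j^2=p\bar p(\mu_i-\mu_j)^2$ and $p\bar pD^2\le p(m_i-F)^2+\bar p(m_j-F)^2$. Apply Lemma \ref{lem:level} with $\zeta_1=4|y-c|$ and $\zeta_2=\zeta_{p,0}$, and multiply by $p\bar p$:
\[
p\mu_i^2+\bar p\mu_j^2\le4\kappa\int|y-c|\{p(m_i-F)^2+\bar p(m_j-F)^2\}\,dy+c_\kappa(p\nu_i+\bar p\nu_j).
\]
Integrating against $\Lambda$ and using \eqref{eq:mix} proves the lemma.
\end{proof}

\begin{proof}[Proof of the inequalities in Theorems \ref{thm:inc} and \ref{thm:partial}]
Apply Lemma \ref{lem:free} conditionally on $X$, with the same center $c=0$ in every stratum, and average:
\begin{equation}\label{eq:master}
\Gamma(Y)\le4\kappa\int|y|\,\Gamma(Z_y)\,dy+c_\kappa\,\delta\,\V Y .
\end{equation}
Since $\Gamma(Z_y)\le\gamma_{\max}F\bar F$, inequality \eqref{eq:half} gives $\gamma_{\mean}\le2\kappa\gamma_{\max}+c_\kappa\delta$. Minimizing over $\kappa$ proves the inequality in Theorem \ref{thm:inc}.

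For Theorem \ref{thm:partial} we first show that
\begin{equation}\label{eq:N}
\int|y|\,N(Z_y)\,dy\le(\delta/3)^{1/2}\,\V Y .
\end{equation}
Apply Lemma \ref{lem:level} on $[0,\infty)$ with $\zeta_1=\zeta_2=2y$ and $D(y)=\Pb(Y>y\mid X)$. Since $1+c_\kappa/\kappa=\coth\kappa$, it gives
\[
2\int_0^\infty yD(1-D)\,dy\le\coth\kappa\;\E(Y_+^2\mid X)-\kappa^{-1}\{\E(Y_+\mid X)\}^2 .
\]
Add the corresponding inequality for $Y_-$, and note that
\[
\{\E(Y\mid X)\}^2\le\{\E(Y_+\mid X)\}^2+\{\E(Y_-\mid X)\}^2 .
\]
Averaging over $X$ gives
\[
2\int|y|\,N(Z_y)\,dy\le\Big(\coth\kappa-\frac{1-\delta}\kappa\Big)\V Y\le\Big(\frac\kappa3+\frac\delta\kappa\Big)\V Y .
\]
The choice $\kappa=\sqrt{3\delta}$ proves \eqref{eq:N}.

Now insert $\Gamma(Z_y)\le s_{\max}N(Z_y)$ in \eqref{eq:master}, use \eqref{eq:N}, and divide by $N(Y)=\delta\V Y$. This gives $s_{\mean}\le4\kappa s_{\max}/\sqrt{3\delta}+c_\kappa$ for every $\kappa$, which is the upper bound. Inserting $\E\V(Z_y\mid W)\le(1-s_{\min})N(Z_y)$ in \eqref{eq:low} gives the lower bound in the same way.
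\end{proof}

\section{Proofs for the Optimality Results}

Let $T$ have survival function $u(\theta)=(1+e^{2\theta})^{-1}$. For $\kappa>0$, define the conditional law of $\Theta$ by
\[
\Pb(\Theta>\theta\mid T)=\varphi_\theta(T),\qquad
\varphi_\theta(t)=\Big[\frac{\sinh t-\sinh(\theta-\kappa)}{\sinh(\theta+\kappa)-\sinh(\theta-\kappa)}\Big]_0^1 .
\]
This is a continuous survival function in $\theta$, because $\sinh(\theta\pm\kappa)$ both increase with $\theta$. It satisfies $|\Theta-T|\le\kappa$. For $\kappa=0$, set $\Theta=T$, $\varphi_\theta(t)=\ind(t>\theta)$ and $r_0=1$. For $\alpha\in(0,1]$, let
\[
h_\alpha(\theta)=(1+e^{2\theta})^{\alpha/2}-1 .
\]

\begin{lemma}[The extremal pair]\label{lem:pair}
The variable $\Theta$ has the same law as $T$, and for every $\theta$,
\begin{equation}\label{eq:flat}
\E[\varphi_\theta(T)\{1-\varphi_\theta(T)\}]=(1-r_\kappa)\,u(\theta)\{1-u(\theta)\}.
\end{equation}
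The variable $Y_\alpha=h_\alpha(\Theta)$ has survival function $(1+y)^{-2/\alpha}$ on $(0,\infty)$. As $\alpha\uparrow1$, its mean stays bounded, $\E Y_\alpha^2\to\infty$, and for every fixed $t_0\in[-\infty,\infty)$,
\begin{equation}\label{eq:limit}
\frac{\E[\{\E(Y_\alpha\mid T)\}^2\ind(T>t_0)]}{\E Y_\alpha^2}\to\Phi(r_\kappa).
\end{equation}
\end{lemma}

\begin{proof}
The case $\kappa=0$ is immediate, so let $\kappa>0$. The denominator of $\varphi_\theta$ is $\ell=2\cosh\theta\sinh\kappa$. Also $u(t)\cosh t=e^{-t}/2$. For a polynomial $\chi$ with $\chi(0)=0$, integration by parts gives
\[
\E\chi\{\varphi_\theta(T)\}=\frac1{2\ell}\int_{\theta-\kappa}^{\theta+\kappa}\chi'\{\varphi_\theta(t)\}e^{-t}\,dt .
\]
For $\chi(z)=z$ this equals $e^{-\theta}/(2\cosh\theta)=u(\theta)$. For $\chi(z)=z(1-z)$ it equals
\[
\frac1{\ell^2}\int_{\theta-\kappa}^{\theta+\kappa}(\sinh\theta\cosh\kappa-\sinh t)e^{-t}\,dt
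=\frac{\sinh\kappa\cosh\kappa-\kappa}{4\cosh^2\theta\,\sinh^2\kappa}.
\]
Since $u(1-u)=1/(4\cosh^2\theta)$, this is \eqref{eq:flat}. The law and moments of $Y_\alpha$ follow from $h_\alpha=u^{-\alpha/2}-1$.

For $|z|\le\kappa$, as $t\to\infty$,
\[
\Pb(\Theta-T>z\mid T=t)=\varphi_{t+z}(t)\to\frac{e^{-z}-e^{-\kappa}}{2\sinh\kappa}.
\]
The limiting density is $e^{-z}/(2\sinh\kappa)$ on $[-\kappa,\kappa]$. As $t\to\infty$ and $\alpha\to1$ jointly, $h_\alpha(t+z)/h_\alpha(t)\to e^z$ uniformly in $|z|\le\kappa$. Hence, in the same joint limit,
\[
\E(Y_\alpha\mid T=t)/h_\alpha(t)\to\kappa/\sinh\kappa .
\]
On any set $\{T\le t\}$, both $h_\alpha(T)$ and $\E(Y_\alpha\mid T)$ are bounded by $h_1(t+\kappa)$. Such sets are therefore negligible relative to $\E h_\alpha(T)^2=\E Y_\alpha^2\to\infty$. The ratio in \eqref{eq:limit} thus tends to $(\kappa/\sinh\kappa)^2=\Phi(r_\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
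(i) Choose $\kappa$ with $r_\kappa=r$, and set $S=T$ and $Y=Y_\alpha$ with $\alpha<1$. By \eqref{eq:flat}, every quantile share is $r$. By \eqref{eq:limit} and the boundedness of $\E Y_\alpha$, we have $r_{\mean}\to\Phi(r)$ as $\alpha\uparrow1$.

(ii) Take independent variables $U\sim N(0,1)$, $I\sim\mathrm{Bernoulli}(\epsilon^2)$ and $J$, where $J=0,1,2$ with probabilities $1-\epsilon$, $\epsilon p$ and $\epsilon(1-p)$. Set
\[
(S,Y)=\begin{cases}
((0,U),\,(I-\epsilon^2)U),&J=0,\\
((1,U),\,U),&J=1,\\
((2,|U|),\,U),&J=2 .
\end{cases}
\]
The outcome is a mixture of centered normals, so the law is regular. We have $\E(Y\mid S)=U\ind(J=1)$ and $\V Y\ge\epsilon$. Hence $r_{\mean}\le p$.

Put $n_y=\Pb(U>|y|)$. The indicator $Z_y$ is determined by $S$ unless $|U|\ge|y|$, an event of probability $2n_y$. On that event its conditional variance is at most $\epsilon^2$, $0$ and $1/4$ for $J=0,1,2$, respectively. Moreover $\min(F,\bar F)\ge\epsilon n_y$, so $F\bar F\ge\epsilon n_y(1-\epsilon)$. Therefore, for every $y$,
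\[
1-r(Z_y)\le\frac{(1-p)/2+2\epsilon}{1-\epsilon}.
\]
Since $(1-p)/2<1-r$, the right side is below $1-r$ for small $\epsilon$.
\end{proof}

\begin{proof}[Proof of optimality in Theorems \ref{thm:inc} and \ref{thm:partial}]
Take extremal pairs $(T,\Theta)$ and $(T^\circ,\Theta^\circ)$ with parameters $\kappa,\kappa^\circ\ge0$, and write $r=r_\kappa$ and $r^\circ=r_{\kappa^\circ}$. Let $\xi$ be a uniform random sign and $J\sim\mathrm{Bernoulli}(\lambda)$. Take these four objects independent. For finite $t_0$, set
\[
(X,S,Y)=\begin{cases}
\big((1,T,0),\ \xi\ind(T>t_0),\ \xi h_\alpha(\Theta)\big),&J=1,\\
\big((0,T^\circ,\xi),\ 0,\ \xi h_\alpha(\Theta^\circ)\big),&J=0 .
\end{cases}
\]
The outcome has density $\alpha^{-1}(1+|y|)^{-2/\alpha-1}$, so the law is regular.

Let $|y|=h_\alpha(\theta)$, where $\theta=-\infty$ corresponds to $y=0$. Write $u=u(\theta)$ and $u_0=u(t_0)$. By \eqref{eq:flat}, $\E\varphi_\theta(T)^2=ru(1-u)+u^2$. Hence
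\begin{align*}
\V Z_y&=\tfrac u2\big(1-\tfrac u2\big),\\
\Gamma(Z_y)&=\tfrac\lambda4\E\{\varphi_\theta(T)^2\ind(T>t_0)\}\le\tfrac\lambda4\min\{u(r+u),u_0\},\\
N(Z_y)&\ge\tfrac\lambda4u+\tfrac12(1-\lambda)(1-r^\circ)u(1-u).
\end{align*}
If $u\ge\sqrt{u_0}$, both $\gamma(Z_y)$ and $s(Z_y)$ are at most $\sqrt{u_0}$. If $u<\sqrt{u_0}$, use the bound $u(r+u)$. As $t_0\to\infty$, uniformly in $\alpha$, we obtain
\begin{equation}\label{eq:sup}
\gamma_{\max}\le\frac{\lambda r}2+o(1),\qquad
s_{\max}\le\frac{\lambda r}{2(1-\lambda)(1-r^\circ)}+o(1),
\end{equation}
where the second bound requires $\lambda<1$ and $r^\circ<1$. For fixed $t_0$, as $\alpha\uparrow1$, \eqref{eq:limit} gives
\begin{equation}\label{eq:mean}
\gamma_{\mean}\to\lambda\Phi(r),\qquad \delta\to\lambda+(1-\lambda)\{1-\Phi(r^\circ)\}.
\end{equation}

\emph{Incremental share.} Take $\kappa^\circ=0$, so that $\delta=\lambda$ exactly. Choose $r<\min(2\gamma/\delta,1)$. By \eqref{eq:sup}, $\gamma_{\max}\le\gamma$ for large $t_0$. By \eqref{eq:mean}, $\gamma_{\mean}$ approaches $\delta\Phi(r)$. Letting $r$ increase to $\min(2\gamma/\delta,1)$ completes the proof of Theorem \ref{thm:inc}.

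\emph{Partial share, upper bound.} Fix $K>0$ and put $\lambda=K\{1-\Phi(r^\circ)\}$. Let $\alpha\uparrow1$, then $t_0\to\infty$, and then $r^\circ\uparrow1$. Recall that $s_{\mean}=\gamma_{\mean}/\delta$ and $1-\Phi(r^\circ)\sim\frac34(1-r^\circ)^2$. Then \eqref{eq:sup} and \eqref{eq:mean} give
\begin{equation}\label{eq:K}
s_{\mean}\to\frac{K}{K+1}\Phi(r),\qquad
\limsup\frac{s_{\max}}{\sqrt\delta}\le\frac{\sqrt3\,Kr}{4\sqrt{K+1}} .
\end{equation}
Suppose that $s_{\mean}\le\Phi(Cs_{\max}/\sqrt\delta)$ for all regular laws. Insert \eqref{eq:K} and let $r\downarrow0$. By Lemma \ref{lem:Phi}, $\Phi(br)/\Phi(r)\to b$ for each $b>0$. Hence
\begin{equation}\label{eq:C}
\frac K{K+1}\le C\,\frac{\sqrt3\,K}{4\sqrt{K+1}} .
\end{equation}
Letting $K\downarrow0$ gives $C\ge4/\sqrt3$.

\emph{Partial share, lower bound.} Take $\kappa=0$, so that $r=1$. Given $X$, the surrogate $S$ reveals $Y$ on the event $\{J=1,T>t_0\}$, which is determined by $X$, and reveals nothing elsewhere. Let $\widetilde S$ equal $0$ on this event and $Y$ off it. Its partial share is $\tilde s(Z)=1-s(Z)$ for every $Z$. If $1-\tilde s_{\mean}\le C(1-\tilde s_{\min})/\sqrt\delta$ always holds, then \eqref{eq:K} again gives \eqref{eq:C}. Thus $C\ge4/\sqrt3$.
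\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:normal}]
Take $\pi_0=e=1/2$, $\omega=1$, and the same law of $(X,S,Y)$ in both arms. In a contrast between arms, the target terms cancel and the source terms have disjoint supports. Up to a common density factor, $V_0=8N/\rho$ and $V=8\{N-(1-\rho)\Gamma\}/\rho$. For the average effect and for each quantile effect, therefore,
\[
V_0/V=\{1-(1-\rho)s\}^{-1},
\]
where $s$ is the corresponding partial share. Fix $\rho<1/K$.

Let $U,U'\sim N(0,1)$ and $J\sim\mathrm{Bernoulli}(\lambda)$ be independent, with $\lambda=\sigma^{3/2}$. Set
\[
Y=(1-\sigma^2)^{1/2}U+\sigma U',\qquad X=(J,(1-J)U),\qquad S=JY .
\]
Then $s_{\mean}=\lambda/\{\lambda+(1-\lambda)\sigma^2\}\to1$ as $\sigma\to0$.

For two standard normals with correlation $t$, the probability that both are at most $y$ has $t$-derivative $j_y(t)=e^{-y^2/(1+t)}/(2\pi\sqrt{1-t^2})$ \citep{Plackett}. Thus $\E\V(Z_y\mid U)=\int_{1-\sigma^2}^1j_y$ and $F\bar F=\int_0^1j_y$. Since $e^{-y^2/(1+t)}$ is nondecreasing in $t$,
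\[
\frac{\E\V(Z_y\mid U)}{F\bar F}\ge\frac2\pi\arccos(1-\sigma^2)\ge\frac{2\sigma}\pi .
\]
As $\Gamma(Z_y)=\lambda F\bar F$, it follows that $s_{\max}\le\pi\lambda/\{2(1-\lambda)\sigma\}\to0$. This proves (i). The surrogate $(1-J)Y$ has partial share $1-s(Z)$ for every $Z$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gibbs}]
The ratios defining the gap and the conductance are $1-r(f(\Theta))$ and $1-r(\ind(\Theta\in C))$, with $r$ the correlation ratio of Proposition \ref{prop:share}. Every threshold of $f(\Theta)$ therefore has share at most $1-k$. The inequalities follow from Theorem \ref{thm:total} and Lemma \ref{lem:Phi}.

For optimality, take the extremal pair with $r=r_\kappa<1-k_0$, and let $W=\max(T,t_0)$. By \eqref{eq:limit}, the test functions $h_\alpha$ show that $\mathrm{gap}\le1-\Phi(r)$. It suffices to show that the largest share of an event is at most $r+o(1)$ as $t_0\to\infty$. We may then let $r\uparrow1-k_0$.

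Let $\Theta''$ be a conditionally independent copy of $\Theta$ given $T$, and put $\Sigma=\operatorname{sign}(\Theta-\Theta'')$. By antisymmetry, for every Borel set $C$,
\begin{equation}\label{eq:flow}
\E\{\Sigma\ind(\Theta\in C)\}=\E\{\Sigma\ind(\Theta\in C,\Theta''\notin C)\}\le\Pb(\Theta\in C,\Theta''\notin C).
\end{equation}
Equality holds for $C=(\theta,\infty)$, where the right side is $(1-r)u(1-u)$ by \eqref{eq:flat}. Differentiating in $\theta$ gives
\[
\E(\Sigma\mid\Theta)=(1-r)\{1-2u(\Theta)\}=(1-r)\tanh\Theta .
\]

Now take $C$ with $0<p=\Pb(\Theta\in C)\le1/2$; complements have the same share. Write $u_0=u(t_0)$. The variable $\Pb(\Theta\in C\mid W)$ is constant on $\{T\le t_0\}$, so its variance is at most $u_0$. If $p\ge\sqrt{u_0}$, the share of $C$ is therefore at most $2\sqrt{u_0}$.

Suppose instead that $p<\sqrt{u_0}$, and put $C'=C\cap(t_0-\kappa,\infty)$. On $\{T>t_0\}$, the events $\Theta\in C$ and $\Theta\in C'$ coincide. By \eqref{eq:flow},
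\[
\E\{\Pb(\Theta\in C'\mid T)^2\}=\Pb(\Theta\in C')-\Pb(\Theta\in C',\Theta''\notin C')
\le p\{1-(1-r)\tanh(t_0-\kappa)\}.
\]
The event $\{T\le t_0\}$ contributes at most $p^2/(1-u_0)$ to the second moment of $\Pb(\Theta\in C\mid W)$. Adding these two bounds and dividing by $p(1-p)$ shows that the share is at most $r+o(1)$, uniformly in $C$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bradley and Bryc(1985)]{BB}
Bradley, R.~C. and Bryc, W. (1985). Multilinear forms and measures of dependence between random variables. \emph{Journal of Multivariate Analysis}, 16, 335--367.

\bibitem[Chatterjee(2021)]{Chatterjee}
Chatterjee, S. (2021). A new coefficient of correlation. \emph{Journal of the American Statistical Association}, 116, 2009--2022.

\bibitem[Dette et~al.(2013)]{DSS}
Dette, H., Siburg, K.~F. and Stoimenov, P.~A. (2013). A copula-based non-parametric measure of regression dependence. \emph{Scandinavian Journal of Statistics}, 40, 21--41.

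\bibitem[Goldstein and Reinert(1997)]{GR}
Goldstein, L. and Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. \emph{Annals of Applied Probability}, 7, 935--952.

\bibitem[Han et~al.(2023)]{Han}
Han, R., Kramer, B., Lee, D., Narayan, A. and Xu, Y. (2023). An approximate control variates approach to multifidelity distribution estimation. arXiv:2303.06422.

\bibitem[Hirata et~al.(2026)]{Hirata}
Hirata, T., Byambadalai, U., Oka, T. and Yasui, S. (2026). Efficient inference for distributional treatment effects with partially observed outcomes. arXiv:2611.35570.

\bibitem[Kallus and Mao(2025)]{KM}
Kallus, N. and Mao, X. (2025). On the role of surrogates in the efficient estimation of treatment effects with limited outcome data. \emph{Journal of the Royal Statistical Society, Series B}, 87, 480--509.

\bibitem[Lawler and Sokal(1988)]{LS}
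Lawler, G.~F. and Sokal, A.~D. (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. \emph{Transactions of the American Mathematical Society}, 309, 557--580.

\bibitem[Peyre(2013)]{Peyre}
Peyre, R. (2013). Sharp equivalence between $\rho$- and $\tau$-mixing coefficients. \emph{Studia Mathematica}, 216, 245--270.

\bibitem[Plackett(1954)]{Plackett}
Plackett, R.~L. (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika}, 41, 351--360.

\bibitem[Robins et~al.(1994)]{RRZ}
Robins, J.~M., Rotnitzky, A. and Zhao, L.~P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association}, 89, 846--866.

\bibitem[Wang(2026)]{Wang}
Wang, P. (2026). Efficient transported distributional and quantile treatment effects with surrogate-assisted missing primary outcomes. arXiv:2605.02154.

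\bibitem[Zhang et~al.(2026)]{ZZH}
Zhang, M., Zhang, J. and He, X. (2026). Beyond point predictions: distribution-informed prediction-powered inference. arXiv:2609.32006.

\end{thebibliography}

\end{document}
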